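# An Essentially Optimal Approximation Algorithm for Marginalization in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing a set $S$ of nodes from a Bayesian network forces new edges among the nodes that remain. We determine how closely an efficient algorithm can approach the smallest possible number of edges. We give a polynomial-time algorithm that comes within a factor $4|S|$ of the optimum, whatever the size of the network, and preserves every ancestral relationship. The exponent of $|S|$ cannot be lowered unless P = NP. In fact, for networks with $N$ nodes and maximum degree three, it is NP-hard to decide whether $N^{1+\varepsilon}$ edges suffice or $N^{2-\varepsilon}$ are needed. Both results hold whether or not the optimum is required to respect the original ancestry.

## 1 Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) whose missing edges express conditional independencies. Inference in such networks is NP-hard (Cooper, 1990), and large networks are difficult to read. Modelers therefore simplify them by marginalizing out variables that they do not need (Yet & Marsh, 2014).

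The smaller network must not assert an independency that the original lacks, and it should not turn a cause into an effect. A suitably ordered complete graph meets both requirements. The task is to meet them with few edges.

The paper *An Optimal Algorithm for Marginalization in Bayesian Networks*, cited below as [OAM], solves this problem exactly. Its algorithm enumerates orderings and can take factorial time, even when a single node is removed. Its authors note that it can be cumbersome on very large graphs. This leaves open what can be guaranteed in polynomial time.

We answer this question with nearly matching bounds. Let the network have $N$ nodes, of which $k\ge1$ are removed.

- **Algorithm (Theorem 4.2).** A network with at most $4k$ times the optimal number of edges can be found with $O(N^3)$ arithmetic operations.
- **Hardness (Theorem 5.1).** For every $\varepsilon>0$, a factor $k^{1-\varepsilon}$, or even $N^{1-\varepsilon}$, is NP-hard to achieve. It is hard to distinguish a nearly linear optimum from a nearly quadratic one.

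So every fixed number of removed nodes admits a constant-factor approximation. When many nodes are removed, no efficient method has a worst-case guarantee much better than that of the complete graph, unless P = NP.

## 2 Background

### 2.1 Definitions

Let $G=(V,E)$ be a DAG with $N$ nodes. Let $S\subseteq V$ be the set of $k\geq1$ *removed* nodes, and let $W=V\setminus S$ be the *retained* nodes. Each node counts as its own ancestor and descendant. We write $an(A)$ for the set of ancestors of $A$ in $G$.

A DAG $H$ on $W$ is *valid* if every d-separation of $H$ holds in $G$. It *preserves ancestry* if every ancestral relationship of $G$ between retained nodes also holds in $H$. Let $\mathrm{OPT}$ be the least number of edges in a valid DAG. Theorem 4.1 shows that requiring ancestry to be preserved does not change this number, so it is also the optimum of [OAM].

The *moral graph* of a set of nodes is obtained from the induced subgraph by joining every two parents of a common child and dropping directions. We use two classical facts.

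**(F1)** For disjoint sets $X,Y,Z$, the set $Z$ d-separates $X$ from $Y$ if and only if it separates them in the moral graph of $an(X\cup Y\cup Z)$ (Lauritzen et al., 1990).

**(F2)** Fix a topological order of $H$. Then $H$ is valid if and only if, for every node, its parents in $H$ d-separate it in $G$ from its other predecessors (Verma & Pearl, 1988).

### 2.2 Marginalization

For $v\in W$, consider the directed paths of positive length that end at $v$ and have all their interior nodes in $S$. Let $h(v)$ be the set of their starting points in $S$, and $p(v)$ the set of their starting points in $W$. Both notations extend to sets by taking unions.

Two retained nodes $u,v$ are *linked* if $h(u)\cap h(v)\ne\emptyset$. The *components* of a set $A\subseteq W$ are the connected components of the links within $A$. If $v$ lies in the component $D$ of $A$, put

$$F(D)=D\cup p(D),\qquad \mathrm{cost}_A(v)=|F(D)|-1 .$$

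Costs are monotone:

$$v\in B\subseteq A\quad\Longrightarrow\quad \mathrm{cost}_B(v)\le \mathrm{cost}_A(v).\tag{1}$$

A set $A\subseteq W$ is *ancestral* if $an(A)\cap W=A$. A *sink* of $A$ is a member with no other descendant in $A$.

A *deletion sequence* starts with $A=W$ and deletes one sink at a time until $A$ is empty. The set $A$ stays ancestral throughout. The sequence defines a DAG on $W$: when $v$ is deleted from a component $D$, it receives the parents $F(D)\setminus\{v\}$. The number of edges is therefore the total cost of the deletions.

For example, take $u\to v\leftarrow z\to v'\leftarrow u'$ and $S=\{z\}$. Deleting $v'$ first gives it the parents $u,v,u'$. Deleting $v$ next gives it the parent $u$, for four edges in all.

## 3 Related work

### 3.1 Abstraction within Bayesian networks

Shachter (1986) removes a node by reversing its outgoing edges, and Yet & Marsh (2014) use this operation for abstraction. The result depends on the order of the reversals. The closest work is [OAM], which converts the network to a maximal ancestral graph and reduces the problem to a choice of orderings. The parent sets $F(D)\setminus\{v\}$ go back to Tian & Pearl (2002) and Richardson (2003).

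Chickering et al. (2004) use hidden variables to prove that finding a network with the fewest discrete parameters is NP-hard. Their theorem concerns exact optimization. We know of no earlier approximation factor for the edge count that depends only on $k$, and of no earlier polynomial lower bound on the factor.

### 3.2 Other optimization problems

Two special cases have been studied elsewhere. Removing one root whose children are childless gives a submodular linear ordering problem (Iwata et al., 2012). If every $p(v)$ is empty, the objective is that of average-case search in a graph (see Szyfelbein, 2026). The general problem combines shared parents, components that split, and precedence constraints. Our algorithm handles these with the pricing method of Bar-Yehuda & Even (1981).

Our reduction passes through minimum-weight satisfying assignments of monotone circuits. Alekhnovich et al. (2001) introduced that problem, and Dinur & Safra (2004) proved hardness within $2^{\log^{1-o(1)}n}$. Guruswami et al. (2026) give a recent account. We need a larger gap as a tool, and prove it in Lemma A.3. The proof uses two known ideas: the dispersers of Umans (1999), whose circuits may contain negations, and the conjunction over a perfect hash family of Marx (2013).

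## 4 Near-optimal marginalization in Bayesian networks

Algorithm 1 builds a deletion sequence. Each node accumulates a credit $\beta$, and a sink is deleted only when its credit covers half of its current cost. Algorithm 2 sets the rates $\mu$ at which credit accumulates.

---

**Algorithm 1** Marginalization by credits

**Input:** A DAG $G$ and a set $S$. **Output:** A valid DAG on $W$.

1. Set $A\leftarrow W$, and $\beta(v)\leftarrow0$ for all $v\in W$.
2. While $A\neq\emptyset$:
   1. Compute $\mu$ by running Algorithm 2 on $A$.
   2. Among the sinks with $\mu(v)>0$, choose $v$ minimizing $\max\{0,\ \tfrac12\mathrm{cost}_A(v)-\beta(v)\}/\mu(v)$. Call the minimum $\Delta$.
   3. Set $\beta\leftarrow\beta+\Delta\mu$.
   4. Give $v$ the parents $F(D)\setminus\{v\}$, where $D$ is its component in $A$. Delete $v$ from $A$.

---

The rates come from the following observation. Postponing a deletion can save more than half its cost in only two ways: its component $D$ splits, or half of $F(D)$ disappears. The first requires deleting one of a few nodes that hold $D$ together. The second requires deleting the nodes responsible for half of $F(D)$. Algorithm 2 puts weight on both kinds of node.

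---

**Algorithm 2** Rates for a nonempty ancestral set $A$

1. Set $\mu_0\leftarrow0$.
2. For each component $D$ of $A$ with $h(D)\ne\emptyset$:
   1. Choose $Q_D\subseteq D$ with $|Q_D|\le|h(D)|-1$, such that the hypergraph with vertex set $h(D)$ and edges $\{h(v):v\in Q_D\}$ is connected. Add $1/2$ to $\mu_0(v)$ for each $v\in Q_D$.
   2. For each $u\in F(D)$, choose a *witness* $v\in D$ with $u\in\{v\}\cup p(v)$. Add $1/|F(D)|$ to $\mu_0(v)$.
3. If $\mu_0$ is still zero, give weight $1$ to any node of $A$.
4. Move the weight of each node to one of its descendants that is a sink of $A$. Return the resulting weights $\mu$.

---

The set $Q_D$ exists because the hypergraph with all the edges $h(v)$, $v\in D$, is connected. Search it from any vertex and keep each edge that discovers a new vertex.

### 4.1 Proof of correctness

We first show that deletion sequences describe the problem exactly. This is the ordering description of [OAM], stated without ancestral graphs and extended to competing networks that ignore ancestry.

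**Theorem 4.1.** *Every deletion sequence defines a valid DAG that preserves ancestry. The least total cost of a deletion sequence is $\mathrm{OPT}$.*

**Proof Sketch.** Two retained nodes lie in a common set $F(D)$ exactly when the moral graph connects them through removed nodes. This gives validity. Conversely, take a topological order of any valid DAG and close each prefix under ancestors. The resulting deletion sequence creates no adjacency that this DAG lacks. Appendix A.1 has the full proof. $\square$

### 4.2 Proof of the approximation guarantee

**Theorem 4.2.** *Algorithm 1 returns a valid, ancestry-preserving DAG with at most $4k\cdot\mathrm{OPT}$ edges. It uses $O(N^3)$ arithmetic operations on rationals of polynomial length.*

**Proof Sketch.** The rates sum to at most $k$. Follow an optimal sequence until it has deleted $\mu_0$-weight at least $1/2$. Before that point, no component has split and no set $F(D)$ has halved. Hence a total rate of at least $1/2$ goes to nodes on which the optimum pays at least half the current cost. The total credit is therefore at most $2k\cdot\mathrm{OPT}$, and it covers half of the edges. Appendix A.2 has the full proof. $\square$

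## 5 Hardness of approximation

**Theorem 5.1.** *For every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish instances with $\mathrm{OPT}\le N^{1+\varepsilon}$ from instances with $\mathrm{OPT}\ge N^{2-\varepsilon}$. This holds even if every node has at most two parents and at most three neighbors, and every removed node is a root.*

**Proof Sketch.** We simulate a monotone circuit, so that deleting a certain node corresponds to making a gate true. Ancestry gives AND gates directly. An OR gate is a long component that can be cut into small pieces once either argument is true.

Two obstacles remain. The circuit is polynomially larger than its hardness gap, and any OR gate can be bypassed by paying for its component uncut. We overcome both by composing the circuit with itself and shrinking the components geometrically from level to level. Bypassing is then expensive at every level, while the size overhead is paid only once. Appendix A.3 has the full proof. $\square$

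Since $k\le N$, applying the theorem with $\varepsilon/3$ gives the following.

**Corollary 5.2.** *Unless P = NP, for no $\varepsilon\in(0,1)$ does a polynomial-time algorithm achieve the factor $O(N^{1-\varepsilon})$ or the factor $O(k^{1-\varepsilon})$.*

This covers every efficient rule for ordering Shachter's reversals. Because d-separation can be tested in polynomial time, it also covers the search for a sparsest DAG consistent with an independence oracle (Raskutti & Uhler, 2018) when there are hidden variables.

### 5.1 Limitations and future work

Our bounds fix the exponent of $k$ but leave room for smaller improvements. The hard instances have $k$ growing with $N$, so the best constant for each fixed $k$ remains open. Like [OAM], we count edges and do not compute probability tables. We have not evaluated the algorithm experimentally.

## 6 Conclusion

Unless P = NP, the best factor achievable for marginalization in polynomial time is linear in the number of removed nodes, up to a factor $k^{\varepsilon}$. A simple credit scheme attains it without constructing an ancestral graph. Neither bounded degree nor permission to reverse ancestry allows a better exponent.

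## 7 Reproducibility statement

The appendix contains complete proofs. Beyond textbook results, they use only (F1), (F2), and the extractor theorem stated as (F3).

## A Appendix

**Lemma A.1.** *Let $A$ be ancestral and let $u,v\in A$ be distinct. The moral graph of $an(A)$ has a path from $u$ to $v$ with all interior nodes in $S$ if and only if $u,v\in F(D)$ for some component $D$ of $A$.*

*Proof.* We have $an(A)=A\cup h(A)$, and the sets $D\cup h(D)$ partition this set.

Each moral edge has both ends in the set formed by some node $x$ and its parents. If $x\in D\cup h(D)$, that set lies in $F(D)\cup h(D)$. Since the sets $h(D)$ are disjoint, two edges that meet in $S$ belong to the same $D$. This proves the forward direction.

Conversely, let $u,v\in F(D)$. If $h(D)=\emptyset$, then $F(D)$ consists of one node and its parents, and is a clique.

Otherwise $h(x)\neq\emptyset$ for every $x\in D$. Every member of $h(x)$ has a directed path within $h(x)$ to a parent of $x$, and these parents are pairwise adjacent. So $h(x)$ is connected in the moral graph. Linked nodes have intersecting sets, so $h(D)$ is connected too.

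Finally, each $x\in D$ has a parent in $h(x)$. Each member of $p(x)$ is a parent of $x$ or of a member of $h(x)$, and in either case has a moral neighbor in $h(x)$. Thus both $u$ and $v$ have neighbors in the connected set $h(D)$. $\square$

### A.1 Proof of Theorem 4.1

Consider a deletion sequence. Its reverse is a topological order of the DAG that it defines. Suppose $v$ is deleted from the component $D$ of $A$. As $v$ is a sink, it lies in $F(D')$ for no other component $D'$. By Lemma A.1, on any moral path leaving $v$, the next retained node lies in $F(D)\setminus\{v\}$. By (F1), this set d-separates $v$ from $A\setminus F(D)$. By (F2), the DAG is valid. It contains $u\to v$ whenever $u\in p(v)$, so it preserves ancestry.

Now let $H$ be any valid DAG, with topological order $v_1,\dots,v_n$. Put

$$P_i=\{v_1,\dots,v_i\},\qquad A_i=an(P_i)\cap W .$$

The sets $A_i$ are ancestral and nested, so some deletion sequence passes through all of them. We show that every edge $u\to v$ of its DAG is an adjacency of $H$.

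Let $i$ be least with $u,v\in P_i$. Since $v\in A_i$, the set from which $v$ is deleted is contained in $A_i$. Hence $u,v\in F(D)$ for a component $D$ of $A_i$. By Lemma A.1, no set of other retained nodes separates $u$ from $v$ in the moral graph of $an(A_i)=an(P_i)$.

One of $u,v$ is $v_i$. If they were not adjacent in $H$, then by (F2) and (F1) the parents of $v_i$ in $H$ would be such a separator. So they are adjacent, and the total cost of the sequence is at most the number of edges of $H$. $\square$

### A.2 Proof of Theorem 4.2

Fix an optimal deletion sequence, and let $c^*(v)$ be the cost that it pays for $v$. By Theorem 4.1, $\sum_vc^*(v)=\mathrm{OPT}$.

**Lemma A.2.** *For every nonempty ancestral set $A$, the rates $\mu$ sum to at most $k$. The nodes $v\in A$ with $c^*(v)\ge\frac12\mathrm{cost}_A(v)$ have total rate at least $1/2$.*

*Proof.* A component with $h(D)\ne\emptyset$ contributes weight at least $1$ and at most $1+(|h(D)|-1)/2\le|h(D)|$. The sets $h(D)$ are disjoint subsets of $S$. Together with step 3 of Algorithm 2, this shows that the total weight lies between $1$ and $k$.

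List $A$ in the order in which the optimal sequence deletes it. Let $I$ be the shortest initial segment with $\mu_0(I)\ge1/2$. Descendants are listed before their ancestors, so moving weight to descendants takes none out of $I$. Thus $\mu(I)\ge1/2$, and it suffices to prove the inequality for each $v\in I$.

Let $B$ consist of $v$ and the nodes listed after it. All of $B$ is present when the optimal sequence deletes $v$, so $c^*(v)\ge\mathrm{cost}_B(v)$ by (1). If $h(v)=\emptyset$, then $\mathrm{cost}_B(v)=|p(v)|=\mathrm{cost}_A(v)$, and we are done.

Otherwise let $D$ be the component of $v$ in $A$. By the choice of $I$, we have $\mu_0(A\setminus B)<1/2$. This has two consequences.

- The set $Q_D$ is contained in $B$. Every node of $D\cap B$ has a nonempty $h$-set inside $h(D)$, so $D\cap B$ is a single component of $B$.
- More than half of the members of $F(D)$ have their witness in $B$. So $|F(D\cap B)|\ge(|F(D)|+1)/2$.

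Therefore $\mathrm{cost}_B(v)\ge(|F(D)|-1)/2=\frac12\mathrm{cost}_A(v)$. $\square$

To prove the theorem, consider the potential

$$\Phi=\sum_{v\in W}\min\{\beta(v),c^*(v)\}.$$

It starts at zero and never exceeds $\mathrm{OPT}$. After a round with $\Delta>0$, every node with positive rate satisfies $\beta(v)\le\frac12\mathrm{cost}_A(v)$, where $A$ is the set at the start of the round. So the credit given to the nodes in Lemma A.2 counts in full toward $\Phi$, which rises by at least $\Delta/2$. Summing over rounds gives $\sum\Delta\le2\,\mathrm{OPT}$.

Each node is deleted at a cost of at most twice its credit. Each round distributes credit at most $k\Delta$. The number of edges is therefore at most

$$2\sum_v\beta(v)\ \le\ 2k\sum\Delta\ \le\ 4k\cdot\mathrm{OPT}.$$

Validity and preservation of ancestry follow from Theorem 4.1.

Graph searches tabulate $h$ and $p$ in $O(N^3)$ steps. There are at most $N$ rounds, each taking $O(N^2)$ operations. The rates are integer multiples of $1/(2\cdot N!)$, so a round multiplies an even common denominator of the credits by an integer at most $2k\cdot N!$. All numbers thus have polynomial length. $\square$

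### A.3 Proof of Theorem 5.1

A *monotone circuit* consists of inputs and two-argument AND and OR gates. We identify an assignment $x$ to its inputs with the set $X$ of true inputs. We use the following theorem of Guruswami et al. (2009).

**(F3)** There is a constant $\gamma>0$ such that, for all positive integers $m,\rho$ with $2\rho\le m$, there is a function $\mathrm{Ext}(y,d)\in\{0,1\}^\rho$ with the following properties. Here $y\in\{0,1\}^m$, and $d$ ranges over at most $m^\gamma$ seeds. The function is computable in time polynomial in $m$. If $y$ is uniform on a set of at least $2^{2\rho}$ strings and $d$ is independent and uniform, then the output is within total variation distance $1/4$ of uniform.

#### Step 1: A circuit with a gap

**Lemma A.3.** *For each $\delta\in(0,1/2]$ there are a constant $\alpha$ and a polynomial-time algorithm that turns a 3-CNF formula $\varphi$ into a monotone circuit $C$, with $R$ inputs and at most $R^\alpha$ nodes, such that:*

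- *if $\varphi$ is satisfiable, then $C$ accepts a set of size at most $R^\delta$;*
- *otherwise $C$ rejects every set of size at most $R/2$.*

*Proof.* By adding unused variables, assume that the number $m$ of variables is large and at least the number of clauses. Let $R=2^\rho$ be the least power of two with $R^\delta\ge m^{\gamma+1}$, and index the inputs by $\{0,1\}^\rho$. For a string $y$ of length at most $m$, pad it with zeros and let $\Gamma(y)$ be the set of values of $\mathrm{Ext}$ on it over all seeds.

Fix $X$ with $|X|\le R/2$. Let $Y_j$ be the set of strings of length $j$ all of whose nonempty prefixes $y'$ satisfy $\Gamma(y')\subseteq X$. Then $|Y_j|<R^2$. Otherwise (F3) would apply to $Y_j$, although the output always lies in $X$. We build a circuit, independent of $X$, that decides whether $Y_m$ contains a satisfying assignment.

*Hash tables.* Choose a prime $q$ with $mR^4<q\le2mR^4$. For $t\in\mathbb F_q$, let $f_t(y)=\sum_iy_it^{i-1}\in\mathbb F_q$. Two distinct strings of equal length collide for fewer than $m$ values of $t$. So for each $j$, some $f_t$ is injective on $Y_j$.

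For $t,u\in\mathbb F_q$, $i\le j$ and $b\in\{0,1\}$, we construct wires satisfying

$$T_j(t,u,i,b)=1\iff\text{some }y\in Y_j\text{ has }f_t(y)=u\text{ and }y_i=b.\tag{2}$$

We allow constants for now. The wire $T_1(t,u,1,b)$ is $\bigwedge_{r\in\Gamma(b)}x_r$ if $u=b$, and is $0$ otherwise.

*Searching a table.* Suppose (2) holds for $j$. A *test* $\psi$ is an AND/OR circuit over constants, the inputs $x_r$, and the literals $y_i,\neg y_i$ for $i\le j$. Obtain $\psi^{t,u}$ by substituting $T_j(t,u,i,1)$ for $y_i$ and $T_j(t,u,i,0)$ for $\neg y_i$. Define

$$\exists_j\psi=\bigwedge_{t}\bigvee_{u}\Big[\big(T_j(t,u,1,0)\vee T_j(t,u,1,1)\big)\wedge\psi^{t,u}\Big].$$

We claim that $\exists_j\psi=1$ exactly when some $y\in Y_j$ passes $\psi$.

Suppose $y\in Y_j$ passes. For any $t$, take $u=f_t(y)$. Each literal true of $y$ is replaced by a true wire, so the bracket is true by monotonicity.

Conversely, suppose $\exists_j\psi=1$. Choose $t$ with $f_t$ injective on $Y_j$, and $u$ whose bracket is true. The first part of the bracket shows that some $y\in Y_j$ has $f_t(y)=u$. This $y$ is unique, so the substituted wires are exactly the values of its literals. Hence $y$ passes.

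*The next table.* Set $T_{j+1}(t,u,i,b)=\exists_j\psi$, where

$$\psi(y)=\bigvee_{e\in\{0,1\}}\Big([f_t(ye)=u]\wedge[(ye)_i=b]\wedge\bigwedge_r\big(x_r\vee[r\notin\Gamma(ye)]\big)\Big).$$

Here $ye$ is $y$ followed by the bit $e$. Each condition in square brackets is a polynomial-time predicate of $y$. By De Morgan's laws, it has an efficiently constructible test of polynomial size. The last conjunction says that $\Gamma(ye)\subseteq X$, so (2) holds for $j+1$.

*The output.* The output gate is $\exists_m\varphi$. Each of the $m$ levels adds polynomially many gates, since it reuses the wires of the previous level. Replace the constant $0$ by the AND of all inputs, and $1$ by their OR. This changes nothing when $1\le|X|\le R/2$, and the empty set is now rejected.

If $\varphi$ is unsatisfiable, every set of size at most $R/2$ is therefore rejected. If $y$ satisfies $\varphi$, let $X$ be the union of $\Gamma(y')$ over its nonempty prefixes. Then $1\le |X|\le m^{\gamma+1}\le R^\delta\le R/2$ and $y\in Y_m$, so $X$ is accepted. $\square$

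#### Step 2: Pricing the gates

A *claim* in a monotone circuit is a set $U$ of nodes that contains the output, and contains both arguments of each of its AND gates. A member of $U$ is *unsupported* if it is an input, or an OR gate with neither argument in $U$. Given prices $\omega(g)$ on the nodes, the *debt* of $U$ is the total price of its unsupported members.

Let $C_0$ be a single input of price $1$. To obtain $C_\ell$, take a *top copy* of $C$ and give each of its gates the price $R^\ell$. Replace its inputs by the outputs of $R$ disjoint copies of $C_{\ell-1}$. Fix a constant $L$, and write $s=R^\alpha$ and $M=R^L$.

**Lemma A.4.** *The circuit $C_L$ has $M$ inputs and total price at most $(L+1)sM$.*

- *If $\varphi$ is satisfiable, then $C_L$ has a claim of size at most $(L+1)sM^\delta$ with no unsupported OR gate.*
- *Otherwise every claim has debt at least $2^{-L}M$.*

*Proof.* For $1\le\ell\le L$ there are at most $sR^{L-\ell}$ gates of price $R^\ell$. Together with the $M$ inputs, this gives the bound on the total price.

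Suppose $C$ accepts a set $X$ with $|X|\le R^\delta$. Take the top gates that are true on $X$, together with recursively chosen claims in the copies indexed by $X$. No OR gate is unsupported. The sizes satisfy $u_0=1$ and $u_\ell\le s+R^\delta u_{\ell-1}$, which gives the stated bound.

Suppose $\varphi$ is unsatisfiable. We show by induction that every claim $U$ in $C_\ell$ has debt at least $(R/2)^\ell$. This is clear for $\ell=0$. If a top OR gate is unsupported, the debt is at least $R^\ell$.

Otherwise let $X$ index the copies of $C_{\ell-1}$ whose outputs lie in $U$. Going through the top gates in order shows that each one in $U$ is true on $X$. So $C$ accepts $X$, and $|X|>R/2$. In each of these disjoint copies, $U$ restricts to a claim of debt at least $(R/2)^{\ell-1}$. $\square$

#### Step 3: The network

A *comb* of length $\ell$ has retained *spine* nodes $a_0,\dots,a_\ell$, retained *teeth* $b_1,\dots,b_\ell$, and removed roots $z_1,\dots,z_\ell$. The children of $z_i$ are $a_{i-1}$, $a_i$ and $b_i$.

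Give each OR gate $g$ of $C_L$ its own comb, of length $\omega(g)$. Add a *main comb* with one tooth for each input and each OR gate. For an input $g$, this tooth is a new node $b_g$. For an OR gate, it is the node $a_0$ of that gate's comb. Ignoring directions, the combs together form a tree.

For every circuit node $g$, add a retained *control* node $c_g$. Then add the following edges.

1. For an input $g$, add $c_g\to b_g$.
2. For $g=g'\wedge g''$, add $c_g\to c_{g'}$ and $c_g\to c_{g''}$.
3. For $g=g'\vee g''$, add an edge from $c_g$ to every tooth of its comb. From the spine of that comb, add $a_i\to c_{g'}$ for even $i$ and $a_i\to c_{g''}$ for odd $i$.
4. Add an edge from every main spine node to the control $c_{\mathrm{out}}$ of the output.

Edges run forward in the order roots, spine nodes, controls, other teeth, and edges between controls follow the circuit. So the graph is acyclic.

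To bound the degrees, replace each control by a directed path. The path consists of one retained *relay* for each incoming edge, then the control itself, then one retained relay for each outgoing edge. Attach each edge to its own relay. Ancestry among the original nodes is unchanged, and every node now has at most two parents and at most three neighbors.

Call this graph $G$, and let $S$ be the set of roots $z_i$ of all the combs. By Lemma A.4,

$$M\le N=O(sM),\tag{3}$$

where the implied constant depends on $L$.

**Lemma A.5.** *If $\varphi$ is unsatisfiable, then $\mathrm{OPT}\ge2^{-L}M^2$.*

*Proof.* Pause any deletion sequence just after it deletes $c_{\mathrm{out}}$. Let $U$ be the set of circuit nodes whose controls have been deleted. By rule 2, $U$ is a claim. By rule 4, the whole main spine is still present. It has more than $M$ nodes.

If $g\in U$ is an input, then $b_g$ has been deleted, and it was linked to the main spine at that time.

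If $g\in U$ is an unsupported OR gate, the controls of both its arguments are present. By rule 3, its whole spine is present and all $\omega(g)$ of its teeth have been deleted. When each tooth was deleted, it was connected to the main spine through this spine.

By Lemma A.4, we have found at least $2^{-L}M$ distinct deletions, each of cost at least $M$. Theorem 4.1 completes the proof. $\square$

**Lemma A.6.** *If $\varphi$ is satisfiable, then $\mathrm{OPT}=O(sM^\delta N\log N)$.*

*Proof.* We describe a deletion sequence. Relays are deleted as soon as they become sinks. We may therefore ignore them when deciding which other nodes can be deleted. Relays and controls have no links and at most two parents, so together they cost at most $2N$.

A comb node has at most one retained parent. Deleting it from a component $D$ thus costs at most $2|D|$.

*Bisection.* Suppose that some nodes of one spine are sinks, and lie in a component with $P$ nodes. To *bisect* them, delete the median one and recurse on each side. Since the combs form a tree, deleting a spine node disconnects the two sides. The deletions at any one depth of the recursion therefore take place in disjoint components. The total cost is $O(P\log N)$.

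*Processing a circuit node $g$.* There are three cases.

- If $g$ is an input, delete $b_g$ and then $c_g$.
- If $g$ is an AND gate with both arguments processed, delete $c_g$.
- If $g$ is an OR gate with a processed argument, the spine nodes of the corresponding parity are sinks. Bisect them, delete the teeth, and then delete $c_g$.

In the last case, each component left by the bisection contains at most two teeth of this comb. So if the comb starts in a component with $P$ nodes, its teeth cost at most $4P$. Processing the gate thus costs $O(P\log N)$.

*The sequence.* Let $U$ be the claim from Lemma A.4. In phases 1 and 3 below, circuit nodes are taken with arguments before gates.

1. Process the members of $U$. This is possible because no OR gate in $U$ is unsupported. It costs $O(|U|N\log N)$.
2. Now $c_{\mathrm{out}}$ is gone, so the main spine nodes are sinks. Bisect them, at cost $O(N\log N)$.
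3. Process the remaining circuit nodes. The gate combs and the nodes $b_g$ are now disconnected from one another, so $g$ costs $O(\omega(g)\log N)$. The total is $O(N\log N)$, as AND gates cost only their controls.
4. Delete the leftover spine nodes. They have no remaining links and no retained parents, so they cost nothing.

Since $|U|=O(sM^\delta)$, the lemma follows from Theorem 4.1. $\square$

#### Step 4: Choosing the constants

Given $\varepsilon$, set $\delta=\varepsilon/4$, take $\alpha$ from Lemma A.3, and set $L=\lceil4\alpha/\varepsilon\rceil$. These are constants, so $G$ is built in polynomial time. We have $s\le M^{\varepsilon/4}$, and (3) gives $M\le N=O(M^{1+\varepsilon/4})$.

If $\varphi$ is satisfiable, Lemma A.6 gives

$$\mathrm{OPT}=O(N^{1+\varepsilon/2}\log N).$$

Otherwise Lemma A.5 gives

$$\mathrm{OPT}=\Omega\big(N^{2/(1+\varepsilon/4)}\big)=\Omega(N^{2-\varepsilon/2}).$$

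Padding $\varphi$ makes $N$ larger than any given constant. The first bound is then at most $N^{1+\varepsilon}$, and the second is at least $N^{2-\varepsilon}$. $\square$
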